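# What Does Distributional DAgger Learn? Sharp Entropy Thresholds for Future Credit Assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rich feedback is often used by distilling a feedback-conditioned teacher into a student along the student's own rollouts. DistIL (Agrawal, Fein-Ashley and Rashidinejad, 2026) does this with forward cross-entropy, which needs only teacher samples, and with a gradient that credits each token for later losses. We ask which policy this combination ultimately learns. It need not be the teacher, even when the student can represent every policy, and we determine how much reward can be lost. For a teacher that always succeeds and whose $H$-token response has entropy at most $S$, we find the worst-case success probability of the minimizer within a factor $2e$, for all $S$ and $H$. It is at least $1/2$ when $S\le1$ nat, and is $\Theta(e^{-\sqrt{2(S-1)H}})$ for fixed $S>1$. Length normalization moves the threshold to one nat per token and makes the decay polynomial, with an exponent that we compute exactly. Finally, we determine how many samples per token are needed to repair the objective with a black-box teacher. With one sample, every fixed tokenwise loss can fail exponentially. Keeping cross-entropy takes $\Theta(\sqrt H)$ samples for a fixed vocabulary, whereas a quadratic loss needs two.

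## 1 Introduction

A language model that sees an error log or a reference solution can act as a teacher for the same model without that information. Agrawal et al. (2026) treat this as interactive imitation learning in the style of DAgger (Ross et al., 2011). Their method, DistIL, makes two design choices. It scores the student by forward cross-entropy, so that teacher samples suffice. It also differentiates through the student's rollouts, so that a token is held responsible for the losses that follow it.

These choices interact. Cross-entropy is KL divergence plus the teacher's entropy. At a single state the entropy is a constant, but over a response it depends on which states the student visits. Future credit therefore pays the student for reaching states where the teacher is predictable. Such states can be useless: Yu et al. (2026) find that teacher entropy falls once a student starts repeating itself. Incentives of this kind are known qualitatively from performative prediction (Oesterheld et al., 2023). Their size over many steps is less clear, because the same loss heavily penalizes neglecting any token that the teacher uses.

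### 1.1 Contributions

We ask: **if the teacher is always right, and the student minimizes the DistIL objective exactly over all policies, how often is the student right?**

**A sharp law for the DistIL minimizer.** We prove an exact identity between the loss saved by leaving the teacher and the resulting likelihood ratios (Proposition 2). It yields the worst-case success probability within a universal factor, for every horizon and entropy (Theorem 1). There is a phase transition at one nat. For example, a perfect teacher with a four-token vocabulary and two nats of entropy over 1,000 steps can produce a minimizer with success probability below $10^{-18}$.

**The effect of length normalization.** The practical version of DistIL averages future losses instead of summing them. Suppose that the teacher is perfect and its next-token entropies vary by at most $h>0$. With $g(k)=e^k-1-k$, Theorem 2 gives the last two rows below.

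| Credit assignment | Worst-case success probability |
|---|---|
| Local | $1$ |
| Length-normalized | $1$ if $h\le1$, and $\Theta(H^{1-h})$ if $h>1$ |
| Full | $\Theta(e^{-g^{-1}(h)H})$ |

For teachers that are only nearly perfect, normalized credit allows polynomial decay at every $h>0$. We find the exponent exactly for $h\ge2$, and within a factor of ten otherwise (Theorem 3).

**The cost of a black-box repair.** No fixed tokenwise loss based on one teacher sample avoids exponential failure (Theorem 4). Corrections that preserve the local cross-entropy gradient have a threshold at $\Theta(\sqrt H)$ samples per token (Theorem 5).

## 2 Background and Problem Formulation

**Policies and rewards.** Fix a prompt, a finite vocabulary $\mathcal A$, and a horizon $H\ge2$. The state at step $t$ is the prefix $s_t=y_{<t}$, and $sa$ denotes $s$ followed by $a$. The teacher $\pi_T$ is fixed and the student $\pi$ is unrestricted. Write $q_s=\pi_T(\cdot\mid s)$ and $p_s=\pi(\cdot\mid s)$. Responses have rewards in $\{0,1\}$, and $J(\pi)$ is the success probability. The teacher is *perfect* if $J(\pi_T)=1$.

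**The DistIL objective.** Equation (4) of Agrawal et al. is
$$
\mathcal L(\pi)=\mathbb E_{\pi}\sum_{t=1}^H H^\times(q_{s_t},p_{s_t}). \tag{1}
$$
For weights $\kappa_t\in[0,1]$, consider descent along
$$
G_\kappa=\mathbb E_\pi\sum_{t=1}^H\Big[\nabla H^\times(q_{s_t},p_{s_t})+\kappa_t\,\nabla\log p_{s_t}(y_t)\sum_{\tau>t}H^\times(q_{s_\tau},p_{s_\tau})\Big]. \tag{2}
$$
*Local* credit is $\kappa_t=0$. *Full* credit is $\kappa_t=1$, for which $G_\kappa=\nabla\mathcal L$. *Normalized* credit is $\kappa_t=1/(H-t)$ for $t<H$. This is the averaging in their Algorithm 1, except that we divide by the number of future terms, while their printed denominator is one smaller. The weight $\kappa_H$ plays no role.

**Problem formulation: equilibria of DistIL.** Call $\omega(s)=\mathrm{Ent}(q_s)$ the *charge* of a state. The student's loss-to-go is zero on complete responses and otherwise satisfies
$$
V(s)=\omega(s)+\mathrm{KL}(q_s\|p_s)+\sum_a p_s(a)V(sa). \tag{3}
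$$
We call $\pi$ an *equilibrium* if, at every state $s$ of every step $t$, the distribution $p_s$ minimizes
$$
F_s(p)=\mathrm{KL}(q_s\|p)+\kappa_t\sum_a p(a)V(sa). \tag{4}
$$
With local credit, the only equilibrium is the teacher. We study $J(\pi)$ at the equilibria of the other two rules.

**Notation.** Logarithms are natural, $\mathrm{Ent}$ is Shannon entropy, and $H^\times(q,p)=-\sum_a q(a)\log p(a)$. The quantities $\mathrm{Ent}(\pi_T)$ and $\mathrm{KL}(\pi_T\|\pi)$ refer to complete responses. The teacher's *entropy spread* is $\max_s\mathrm{Ent}(q_s)-\min_s\mathrm{Ent}(q_s)$. We put $g(k)=e^k-1-k$ and write $g^{-1}$ for its inverse on $[0,\infty)$. Then $g^{-1}(x)\le\sqrt{2x}$, and $g^{-1}(x)=\sqrt{2x}+O(x)$ as $x\to0$. Unless a vocabulary is fixed, worst cases range over all finite vocabularies.

## 3 Limitations of Full Future Credit

### 3.1 Where does the DistIL update lead?

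We first check that equilibria describe both the objective and the training dynamics. The proof is in Appendix A.1.

**Proposition 1 (Equilibria are the outcomes of training).** *An equilibrium exists for every teacher and every choice of weights.*

*(a) Every full-credit equilibrium minimizes $\mathcal L$. Every minimizer has the response distribution of some full-credit equilibrium.*

*(b) If every $q_s$ has full support, the equilibrium is unique. For a tabular softmax student, the natural-gradient flow of (2) converges to it from every initialization.*

*(c) If full-support teachers converge to $\pi_T$, every limit point of their equilibria is an equilibrium for $\pi_T$.*

Thus the zero probabilities in our examples are only a convenience. After slight smoothing of the teacher, training reaches nearly the same success probability, even when initialized at the teacher itself.

### 3.2 The DistIL minimizer has a phase transition at one nat

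Copying the teacher costs $\mathcal L(\pi_T)=\mathrm{Ent}(\pi_T)$. The next result accounts exactly for what the minimizer saves.

**Proposition 2 (The loss saved equals the deviation from the teacher).** *Let $\pi$ be a full-credit equilibrium. Put $S=\mathrm{Ent}(\pi_T)$ and $n=H-1$. Then*
$$
S-\mathcal L(\pi)=\mathbb E_{\pi_T}\sum_{t=1}^{n}g\!\left(\log\frac{q_{s_t}(y_t)}{p_{s_t}(y_t)}\right). \tag{5}
$$
*Consequently, if $J_T:=J(\pi_T)>0$,*
$$
J(\pi)\ge J_T\exp\!\left[-n\,g^{-1}\!\left(\frac{S-\mathcal L(\pi)}{nJ_T}\right)\right]\ge J_T\,e^{-\sqrt{2nS/J_T}}. \tag{6}
$$

The proof is in Appendix A.2. The guarantee (6) needs no coverage assumption and does not depend on the vocabulary size. Our main theorem shows that its deterioration with the horizon really occurs.

**Theorem 1 (Worst-case success of the DistIL minimizer).** *Let $w_H(S)$ be the infimum of $J(\pi)$ over binary rewards, perfect teachers of entropy at most $S$, and minimizers $\pi$ of (1). Define*
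$$
\Lambda=(H-1)\,g^{-1}\!\left(\frac{(S-1)_+}{H-1}\right).
$$
*For all $H\ge2$ and $S\ge0$,*
$$
\tfrac12\,e^{-\Lambda}\le w_H(S)\le e\cdot e^{-\Lambda}.
$$
*If $S\le1$, then moreover $w_H(S)\ge1-S/2$. For fixed $S>1$,*
$$
w_H(S)=\Theta_S\!\left(e^{-\sqrt{2(S-1)H}}\right),
$$
*and four tokens suffice to attain this order.*

The proof is in Appendix A.3. The extremal teacher is simple. It never starts emitting a special token $\bot$, but once $\bot$ appears, it repeats it with certainty. A response is correct if it contains no $\bot$.

To see where one nat comes from, let the student enter this trap with probability $\delta$ at each step. It pays about $\delta$ in KL divergence per step, for about $1/\delta$ steps, and nothing afterwards. Abandoning the teacher gradually therefore costs about one nat of divergence in total. This is worthwhile once it avoids more than one nat of teacher entropy.

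*Remark (Relation to the guarantees for DistIL).* The monotonic-improvement result of Agrawal et al. (their Proposition 4) freezes the state distribution, and their regret theorem concerns an update without future credit. Proposition 1 and Theorem 1 show that neither conclusion extends to the full-gradient flow. Their bound on the log-likelihood of success (their Proposition 5) uses cross-entropy between complete responses, whose prefixes come from the teacher. It does not transfer to (1). In our examples with fixed $S>1$, we have $\mathcal L(\pi)\to1$, while Pass@$N\le NJ(\pi)\to0$ for every $N$ polynomial in $H$.

> **Takeaway: Exact minimization can discard a perfect teacher.** Above one nat of total teacher entropy, the DistIL minimizer can have vanishing success probability, with no estimation or approximation error.

## 4 Theoretical Properties of Length-Normalized Credit

Agrawal et al. introduce length normalization to control gradient magnitudes on long responses. We show that it also substantially changes the policy that is learned.

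### 4.1 Normalization moves the threshold to one nat per token

**Theorem 2 (Exponential versus polynomial decay).** *Fix $h>0$. Consider the infimum of $J(\pi)$ over perfect teachers with entropy spread at most $h$ and their equilibria.*

*(a) With full credit, it is $\Theta_h(e^{-g^{-1}(h)H})$.*

*(b) With normalized credit, it equals $1$ if $h\le1$. If $h>1$, it lies between*
$$
e^{1/2-h}H^{1-h}\qquad\text{and}\qquad\prod_{n=1}^{H-1}\frac{n}{n+h-1}=(1+o(1))\,\Gamma(h)\,H^{1-h}.
$$

The proof is in Appendix B.1. An equilibrium uses a token outside the teacher's support only when the future credits of two tokens differ by more than one. Normalization keeps this difference at most $h$. Above the threshold, the extremal student enters the trap with probability about $(h-1)/n$ when $n$ tokens remain.

### 4.2 Nearly perfect teachers have no safe spread

Staying inside the teacher's support does not ensure that the student's responses are typical of the teacher. The next theorem measures this remaining drift.

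**Theorem 3 (Normalized credit drifts logarithmically).** *Let $\alpha(h)=h^2/4$ for $h\le2$, and $\alpha(h)=h-1$ for $h\ge2$. For any teacher with entropy spread at most $h$, every normalized equilibrium satisfies*
$$
\mathrm{KL}(\pi_T\|\pi)\le\alpha(h)\log H+O_h(1).
$$
*Hence $J(\pi)\ge H^{-\alpha(h)-o(1)}$ along any sequence of such instances with $H\to\infty$ and $J(\pi_T)\to1$. For $h\ge2$ this exponent is attained. For every $0<h\le2$, there is such a sequence with $J(\pi)\le H^{-h^2/40}$ for all large $H$.*

The proof is in Appendix B.2. The last example contains about $\log_2H$ decisions, each controlling the entropy of half the remaining response. Normalization leaves a constant bias in every one of them.

> **Takeaway: Normalization reduces the bias but does not remove it.** It turns exponential decay into polynomial decay, and it protects perfect teachers up to an entropy spread of one nat.

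## 5 Future Credit with a Black-Box Teacher

With access to teacher probabilities, one can replace cross-entropy by KL divergence. All charges are then zero, and the teacher is the unique equilibrium. We now ask what can be done with samples alone. Throughout this section, credit is full and the vocabulary has a fixed size $d\ge3$.

### 5.1 One teacher sample is not enough for any tokenwise loss

Let $\ell(p,a)\in(-\infty,\infty]$ score the student's distribution against one teacher token. Assume only that $\ell$ is lower semicontinuous in $p$ and finite when $p$ has full support. Define
$$
\mathcal L_\ell(\pi)=\mathbb E_\pi\sum_{t=1}^H\mathbb E_{a\sim q_{s_t}}\ell(p_{s_t},a).
$$

**Theorem 4 (Every one-sample loss can fail exponentially).** *There is an integer $L\ge1$, depending only on $\ell$, with the following property. For every $H$, there are a perfect teacher and a minimizer of $\mathcal L_\ell$ with $J(\pi)\le2^{-\lfloor H/L\rfloor}$. If $\ell$ is strictly proper, the bound holds for every minimizer for that teacher.*

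Here strictly proper means that $p=q$ is the unique minimizer of $\mathbb E_{a\sim q}\ell(p,a)$ for every $q$. The proof is in Appendix C.1.

Two independent samples $a,b\sim q$ do suffice. The loss
$$
\|p\|_2^2-p(a)-p(b)+\mathbf 1\{a=b\} \tag{7}
$$
has expectation $\|p-q\|_2^2$, so every minimizer of its on-policy sum has the teacher's response distribution. This estimator is standard; see Kimpara et al. (2023).

### 5.2 Keeping cross-entropy takes $\sqrt H$ samples per token

Suppose that a loss uses $m$ independent teacher samples and has the same expected gradient in $p$ as cross-entropy. Its expectation then has the form
$$
H^\times(q,p)-\mathbb E_{a_1,\dots,a_m\sim q}\,b_t(a_1,\dots,a_m). \tag{8}
$$
We call $(b_t)_{t\le H}$ an *$m$-sample baseline*. It may depend on $d$, $m$ and $H$, but not on the teacher. Consider the minimizers of (1) with (8) in place of cross-entropy.

**Theorem 5 (Sample threshold for debiasing DistIL).** *There is a universal constant $C$ such that the following hold.*

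*(a) Some $m$-sample baseline guarantees $J(\pi)\ge\exp(-C\sqrt d\,H/m)$ for every perfect teacher and every minimizer. If $m\ge C\sqrt{dH/\varepsilon}$ with $0<\varepsilon\le1/2$, the same baseline guarantees $J(\pi)=1$ for every perfect teacher, and $\mathrm{KL}(\pi_T\|\pi)\le2\varepsilon^2$ for every teacher.*

*(b) If $m\le\sqrt H/C$, then for every $m$-sample baseline there is a perfect teacher for which every minimizer has $J(\pi)\le\exp(-H/(Cm))$.*

The proof is in Appendix C.2. The expected baseline is a polynomial of degree at most $m$ in $q$, so at best it reduces the spread of the charges to order $m^{-2}$. The threshold occurs when $H$ such residuals add up to one nat.

> **Takeaway: The sample cost of faithful future credit depends on the loss.** One teacher sample per token is insufficient, two suffice for a quadratic loss, and cross-entropy needs order $\sqrt H$.

## 6 Related Work

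**On-Policy Distillation.** The objective (1) and its gradient appear earlier as N-distill in Czarnecki et al. (2019), who also show that the local update converges to the teacher in the tabular case. Agrawal et al. (2026) develop it for rich feedback. Sabbaghi et al. (2026) show that a partial update toward a better teacher can reduce reward, and Di et al. (2026) characterize the targets of forward- and reverse-KL distillation from several teachers. Our results concern the endpoint of training with a single, representable teacher. To our knowledge, the worst-case reward at that endpoint had not been determined for (1) or for its normalized update.

**Performative Prediction.** The difference between local and full credit parallels that between performative stability and optimality (Perdomo et al., 2020). The attraction of predictable states is also known as the dark-room problem (Friston et al., 2012). The closest quantitative work is by Oesterheld et al. (2023). For a single forecast, they bound the inaccuracy of the optimal report in terms of its influence on the outcome. They also show that no proper scoring rule makes this inaccuracy uniformly small for three outcomes. Theorem 4 is a sequential counterpart in which success vanishes exponentially and improper losses are also covered. Theorems 1–3 need no Lipschitz condition on the teacher and give the dependence on horizon and entropy.

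**Techniques.** The first-order condition in Lemma 1 is standard and appears in regularized tree search (Grill et al., 2020). Theorem 5 uses the polynomial-approximation approach to entropy estimation of Jiao et al. (2015) and Wu and Yang (2016).

## 7 Conclusion

Combining cross-entropy with future credit changes the target of imitation. We determined the resulting worst-case loss of reward, the effect of length normalization, and the number of teacher samples needed to remove the bias.

These results concern a fixed teacher, a fixed horizon, unrestricted students and expected updates. They do not contradict the empirical gains of DistIL, which come from neural students trained for limited time. Theorem 5 controls bias, and its baseline may have large variance. We have not determined its optimal dependence on $d$, or the exact exponent in Theorem 3 for $h<2$.

## References

- R. Agrawal, J. Fein-Ashley, P. Rashidinejad. Reinforcement learning from rich feedback with distributional DAgger. arXiv:2606.05152, 2026.
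- W. M. Czarnecki, R. Pascanu, S. Osindero, S. Jayakumar, G. Świrszcz, M. Jaderberg. Distilling policy distillation. AISTATS, 2019.
- Q. Di, X. Li, K. Ji, C. Zhang, H. Zhao, Q. Gu. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666, 2026.
- K. Friston, C. Thornton, A. Clark. Free-energy minimization and the dark-room problem. *Frontiers in Psychology*, 2012.
- J.-B. Grill et al. Monte-Carlo tree search as regularized policy optimization. ICML, 2020.
- J. Jiao, K. Venkat, Y. Han, T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- D. Kimpara, R. Frongillo, B. Waggoner. Proper losses for discrete generative models. ICML, 2023.
- C. Oesterheld, J. Treutlein, E. Cooper, R. Hudson. Incentivizing honest performative predictions with proper scoring rules. UAI, 2023.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.
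- S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
- M. Sabbaghi, G. Pappas, H. Hassani, A. Javanmard. When to follow the teacher: Advantage-based on-policy distillation. arXiv:2610.31563, 2026.
- A. F. Timan. *Theory of Approximation of Functions of a Real Variable*. Pergamon, 1963.
- Y. Wu, P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Z. Yu, C. Yu, S. Xu, Y. Han, B. Jiang, X. Wang, D. Zou. Mismatch matters: On-policy distillation beyond token agreement. arXiv:2608.09836, 2026.

# Appendices

Definitions (3) and (4) make sense for arbitrary real charges $\omega(s)$, with $\mathcal L=V(\emptyset)$. Adding a function of the step $t$ to the charges does not change the equilibria. Thus, for entropy spread at most $h$, we may assume $\omega\in[0,h]$.

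We say that the student *leaks* at $s$ if $p_s(a)>0=q_s(a)$ for some $a$. Let $\lambda(s)$ be the probability that the student, started at $s$, ever emits a token to which the teacher gives zero probability. For a perfect teacher, $J(\pi)\ge1-\lambda(\emptyset)$.

At a fixed state we drop the subscript $s$ and write $D=\mathrm{KL}(q\|p)$. The lemmas are stated and proved in Appendix D.

## A Proofs for full future credit

### A.1 Proof of Proposition 1: Equilibria are the outcomes of training

Given finite values at the children of $s$, the function $F_s$ is lower semicontinuous on the simplex and finite at $q_s$. Backward induction therefore constructs an equilibrium with finite values.

**(a)** Let $V^*$ and $F^*$ belong to a full-credit equilibrium. Telescoping (3) gives, for every policy,
$$
\mathcal L(\pi)-V^*(\emptyset)=\mathbb E_\pi\sum_t\big[F^*_{s_t}(p_{s_t})-\min F^*_{s_t}\big].
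$$
So $\pi$ is a minimizer exactly when it minimizes $F_s^*$ at every state it visits. Changing it at unvisited states then produces an equilibrium with the same response distribution. This argument applies to any charges.

**(b)** With full support, $F_s$ is strongly convex and infinite on the boundary. The equilibrium is therefore unique and interior.

Let $\Sigma=\operatorname{diag}(p)-pp^\top$, and let $\mu(s)>0$ be the probability of reaching $s$. The Fisher matrix is block diagonal, with block $\mu(s)\Sigma$ at $s$. The corresponding block of $G_\kappa$ is $\mu(s)\Sigma\nabla F_s(p)$. Using the Fisher pseudoinverse, the flow becomes $\dot p=-\Sigma\nabla F_s(p)$. With $c(a)=\kappa_tV(sa)$, this reads
$$
\dot p(a)=q(a)-p(a)\big(1+c(a)-\langle p,c\rangle\big).
$$

Assume by backward induction that $c$ converges to its equilibrium value. Then $c$ is bounded, so $\dot p(a)\ge q(a)-Kp(a)$ for some $K$. Hence $p$ stays in a compact subset of the interior. Let $F^*$ be the limiting one-step objective and $p^*$ its minimizer. For some $\eta>0$,
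$$
\frac{d}{d\tau}\mathrm{KL}(p^*\|p)=\langle p^*-p,\nabla F_s(p)\rangle\le F^*(p^*)-F^*(p)+o(1)\le-\eta\,\mathrm{KL}(p^*\|p)+o(1).
$$
The last step uses strong convexity and $\mathrm{KL}(p^*\|p)\le\|p^*-p\|_2^2/\min_ap(a)$. Thus $p\to p^*$ and $V(s)$ converges, which completes the induction.

**(c)** Pass to a subsequence along which the equilibria converge. If the values at the children of $s$ converge to those of the limit policy, then the vector $\rho$ of Lemma 1 converges. The conditions $\rho\ge0$ and $q=p\rho$ pass to the limit. So do $\mathrm{Ent}(q)$ and $D=\sum_ap(a)\rho(a)\log\rho(a)$. Backward induction proves the claim. ∎

### A.2 Proof of Proposition 2: The loss saved equals the deviation from the teacher

We prove the result for any nonnegative charges, with $S=\mathbb E_{\pi_T}\sum_t\omega(s_t)$. For entropy charges this equals $\mathrm{Ent}(\pi_T)$ by the chain rule.

Apply Lemma 1(a) with $c(a)=V(sa)$ and use (3):
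$$
\mathbb E_{a\sim q}V(sa)-V(s)+\omega(s)=\mathbb E_{a\sim q}\,g(\log\rho(a)).
$$
Summing along a teacher rollout gives (5). The term $t=H$ vanishes because $p=q$ at the last step.

Let $A$ be the set of correct responses and $\rho_t=q_{s_t}(y_t)/p_{s_t}(y_t)$. Put
$$
k=\frac1n\,\mathbb E_{\pi_T}\Big[\sum_{t\le n}\log\rho_t\,\Big|\,A\Big].
$$
Since $g$ is nonnegative and convex on $\mathbb R$, (5) gives $nJ_Tg(k)\le S-\mathcal L(\pi)$. A change of measure and Jensen's inequality give
$$
J(\pi)\ge J_T\,\mathbb E_{\pi_T}\Big[\prod_{t\le n}\rho_t^{-1}\,\Big|\,A\Big]\ge J_Te^{-nk}.
$$
Together with $\mathcal L\ge0$ and $g^{-1}(x)\le\sqrt{2x}$, these imply (6). ∎

### A.3 Proof of Theorem 1: Worst-case success of the DistIL minimizer

By Proposition 1(a), it suffices to consider equilibria. Put $n=H-1$.

**Lower bound.** If $\mathcal L(\pi)>1$, then (6) gives $J(\pi)\ge e^{-\Lambda}$. For the other case, we prove by backward induction that
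$$
V(s)\le1\quad\Longrightarrow\quad2\lambda(s)\le V(s). \tag{9}
$$
This holds on complete responses. Suppose $V(s)\le1$, and write $\bar V=\sum_ap(a)V(sa)$. If the student leaked at $s$, then Lemma 1(b) would give $\bar V\ge1$. As $D>0$, this would force $V(s)>1$. So there is no leak at $s$.

Let $a^*$ be the student's most likely token, with probability $x$. Then $H^\times(q,p)\ge-\log x\ge1-x$, and hence
$$
1\ge V(s)\ge1-x+xV(sa^*).
$$
Thus $V(sa^*)\le1$, and the induction hypothesis gives $2\lambda(sa^*)\le V(sa^*)$. Every other child satisfies $2\lambda(sa)\le V(sa)+1$. This follows from the hypothesis if $V(sa)\le1$, and from $\lambda\le1$ otherwise. Averaging over $p$,
$$
2\lambda(s)\le\bar V+1-x\le V(s).
$$
This proves (9). Therefore $\mathcal L(\pi)\le1$ implies $J(\pi)\ge1-\mathcal L(\pi)/2\ge1/2$. Since $\mathcal L(\pi)\le S$, both lower bounds follow.

**Upper bound.** The bound is trivial for $S\le1$. For $S>1$, let $k>0$ solve
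$$
ng(k)+e^k=S.
$$
Use the trap teacher of Lemma 4, with entropy $g(k)$ at each of the first $n$ steps and entropy $e^k$ at the last. Its total entropy is $S$. Since $g(k)+k+1=e^k$, the lemma gives $V_t=e^k$ at every step $t\le H$. Hence
$$
\mathcal L(\pi)=e^k,\qquad J(\pi)=e^{-nk}.
$$
By the definition of $\Lambda$ and convexity of $g$,
$$
g'(k)=e^k-1=n\big[g(\Lambda/n)-g(k)\big]\ge g'(k)(\Lambda-nk).
$$
Thus $nk\ge\Lambda-1$, as required.

For fixed $S>1$, we have $\Lambda=\sqrt{2(S-1)H}+O_S(1)$ and $k\to0$. Eventually all the required entropies are below $\log3$, so three tokens and $\bot$ suffice. ∎

## B Proofs for length-normalized credit

Assume $\omega\in[0,h]$. At a state with $n\ge1$ tokens remaining, put $v(s)=V(s)/n$. By Lemma 2, $v(s)\in[0,h]$. For normalized credit and $n\ge2$, Lemma 1 applies with $c(a)=v(sa)$. Writing $\bar v=\sum_ap(a)v(sa)$, equation (3) becomes
$$
v(s)=\frac{(n-1)\bar v+\omega(s)+D}{n}. \tag{10}
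$$

### B.1 Proof of Theorem 2: Exponential versus polynomial decay

**(a)** Apply Appendix A.2 to the shifted charges. By concavity of $g^{-1}$,
$$
-\log J(\pi)\le(H-1)\,g^{-1}\!\Big(\frac{hH}{H-1}\Big)\le Hg^{-1}(h)+O_h(1).
$$

Conversely, take the trap teacher with charge $h$ at every clean state. Let $u_j$ be the value of a clean state with $j$ tokens remaining. Lemma 4 gives $u_0=0$ and
$$
u_{j+1}=h+\psi(u_j),\qquad J(\pi)=\prod_{j=1}^{H-1}\frac1{\max(1,u_j)}, \tag{11}
$$
where $\psi(u)=u$ for $u\le1$ and $\psi(u)=1+\log u$ for $u>1$.

The sequence increases, is bounded by the fixed point $u^*=e^{g^{-1}(h)}$, and exceeds $1$ at some index $j_0$. For $j\ge j_0$,
$$
u^*-u_{j+1}=\log(u^*/u_j)\le(u^*-u_j)/u_{j_0}.
$$
The convergence is geometric, so the product in (11) is $\Theta_h((u^*)^{-H})$.

**(b)** If $h\le1$, Lemma 1(b) rules out every leak, so $J(\pi)=1$.

Let $h>1$. Define $\gamma_1=e^{-h}$ and $\gamma_n=\gamma_{n-1}e^{-\delta_n}$, where $\delta_n=\frac{h-1}{n}+\frac1{2n(n-1)}$. We claim that, with $n$ tokens remaining,
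$$
1-\lambda(s)\ge\gamma_n\,e^{\max(v(s),1)}. \tag{12}
$$
For $n=1$ there is no leak and $v\le h$, so (12) holds. For $n\ge2$, define $M$ by
$$
e^M=\sum_{a:\,q(a)>0}p(a)\,e^{\max(v(sa),1)}.
$$
By induction, $1-\lambda(s)\ge\gamma_{n-1}e^M$. Jensen's inequality and Lemma 1(a) give
$$
M\ge\log\mathbb E_q\big[e^{v(sa)}/\rho(a)\big]\ge\mathbb E_qv(sa)-D\ge\bar v+D^2/2.
$$
Also $M\ge1$. This is immediate if there is no leak at $s$, and otherwise follows from $\bar v\ge1$.

Substituting $D\le\frac{(n-1)D^2}{2}+\frac1{2(n-1)}$ into (10) yields
$$
v(s)\le M+\frac{h-M}{n}+\frac1{2n(n-1)}\le M+\delta_n.
$$
So $\max(v(s),1)\le M+\delta_n$, which proves (12). Since $\sum_{n=2}^H\delta_n\le(h-1)\log H+\frac12$, we obtain
$$
J(\pi)\ge e\gamma_H\ge e^{1/2-h}H^{1-h}.
$$

For the upper bound, use the same trap teacher as in (a). Its normalized clean values satisfy $v_1=h$ and, by Lemma 4 and induction,
$$
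v_n=1+\frac{h-1+\log v_{n-1}}n\ge1+\frac{h-1}n.
$$
The claim follows from $J(\pi)=\prod_{n=1}^{H-1}v_n^{-1}$. ∎

### B.2 Proof of Theorem 3: Normalized credit drifts logarithmically

**The KL bound.** Let $\Phi$ be the function in Lemma 3. It is nondecreasing, and both $\Phi$ and $\Phi'$ are $1$-Lipschitz. Moreover,
$$
\max_{0\le u\le h}\Phi'(u)(h-u)=\max_{0\le u\le h}\min(u,1)(h-u)=\alpha(h).
$$
Equation (10) therefore gives
$$
\Phi(v(s))\le\Phi\Big(\bar v+\frac{h-\bar v}n\Big)+\frac Dn\le\Phi(\bar v)+\frac{\alpha(h)}n+\frac{h^2}{2n^2}+\frac Dn.
$$
Combining this with Lemma 3,
$$
\Big(1-\frac1n\Big)D\le\mathbb E_q\Phi(v(sa))-\Phi(v(s))+\frac{\alpha(h)}n+\frac{h^2}{2n^2}.
$$

Let $D_n$ be the expectation of $D$ under the teacher when $n$ tokens remain, so that $D_1=0$. Telescoping and using $0\le\Phi(v)\le h$, we find for every $N\le H$ that
$$
\sum_{n=2}^N\Big(1-\frac1n\Big)D_n\le\alpha(h)\log N+h+h^2/2. \tag{13}
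$$
In particular, the sum of $D_n$ over $2^j\le n<2^{j+1}$ is $O_h(j+1)$. Summing over these blocks shows that $\sum_nD_n/n=O_h(1)$. Now (13) and the chain rule $\mathrm{KL}(\pi_T\|\pi)=\sum_nD_n$ prove the KL bound.

Data processing gives $\mathrm{KL}(\pi_T\|\pi)\ge J(\pi_T)\log(1/J(\pi))-\log2$, which proves the success bound. Theorem 2(b) attains its exponent when $h\ge2$.

**An example for $0<h\le2$.** Index each position by the number of tokens after it. Put $i_j=2^{j+1}-2$ and $R=\lfloor\log_2(H+1)\rfloor-1$. Positions $i_1,\dots,i_R$ are *decisions*. The *block* of decision $j$ consists of the positions strictly between $i_j$ and $i_{j-1}$. There are exactly $i_j/2$ of them.

The teacher is uniform on two tokens $\{a,b\}$, with one exception. Inside a block whose decision token was $b$, it uses a fixed distribution of entropy $\log2+h$. Its spread is $h$.

We solve for the equilibrium backwards. A token at a non-decision position has no effect on the teacher's later behavior, so the student copies the teacher there. At a decision, the normalized future credit of $b$ exceeds that of every other token by $h/2\le1$. By Lemma 1, the student chooses $b$ with a probability $\beta$ that is independent of the past and satisfies
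$$
\beta\big(1+(1-\beta)h/2\big)=\tfrac12.
$$
This gives $1-1/\sqrt2\le\beta<1/2$. Hence $\frac12-\beta=\frac h2\beta(1-\beta)\ge h/10$.

Call a response correct if at least $(\frac12-\frac h{200})R$ of its decisions are $b$. By Hoeffding's inequality, $J(\pi_T)\to1$ and
$$
J(\pi)\le\exp\big(-2R(0.095h)^2\big).
$$
Since $R\ge\log_2H-2$ and $2(0.095)^2/\log2>1/40$, the claim follows. ∎

## C Proofs for black-box teachers

### C.1 Proof of Theorem 4: Every one-sample loss can fail exponentially

By lower semicontinuity, $\ell$ attains a finite minimum at some pair $(p^z,z)$. Subtract it, so that $\ell\ge0$ and $\ell(p^z,z)=0$. Minimizers of $\mathcal L_\ell$ exist by backward induction. As in Appendix A.1, they are optimal from every state that they visit.

Fix distinct tokens $a,b$, and put
$$
h=\min_p\tfrac12\big(\ell(p,a)+\ell(p,b)\big).
$$

**Case $h=0$.** Some $p^\circ$ has zero loss against both tokens, which is impossible for a strictly proper loss. Without loss of generality, $p^\circ(a)\le1/2$. Let the teacher always emit $a$, and reward only $a^H$. The student that always uses $p^\circ$ is a minimizer, and $J(\pi)\le2^{-H}$.

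**Case $h>0$.** Call a prefix clean if all its tokens lie in $\{a,b\}$. Let the teacher be uniform on $\{a,b\}$ at clean prefixes and emit $z$ elsewhere. Reward exactly the clean responses.

The optimal loss-to-go from any other prefix is zero. At clean prefixes, the uniform distribution on $\mathcal A$ has a finite loss $B$ per step and stays clean with probability at most $2/3$. So the optimal loss-to-go from any clean prefix is at most $3B$.

Put $L=\lceil6B/h\rceil$. Suppose that a minimizer, from a clean state it visits, remains clean for $L$ further tokens with probability $x$. Its loss-to-go is at least $xLh$, so $x\le1/2$. Applying this to consecutive blocks of $L$ tokens proves the bound. ∎

### C.2 Proof of Theorem 5: Sample threshold for debiasing DistIL

The expectation $B_t(q)$ of a baseline is a polynomial in $q$ of degree at most $m$. Every such polynomial occurs, because $\prod_{i\le k}q(x_i)=\mathbb E\prod_{i\le k}\mathbf 1\{a_i=x_i\}$ for $k\le m$. The objective is thus (3) with charges $\omega(s)=\mathrm{Ent}(q_s)-B_t(q_s)$.

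**(a)** Take $B_t$ from Lemma 5(a). After a shift, $\omega\in[0,h]$ with $h=2C_0d/m^2$. For a perfect teacher, Appendix A.2 gives $J(\pi)\ge e^{-H\sqrt{2h}}$, which is the first claim.

For $C$ large enough, the condition on $m$ implies $hH\le\varepsilon$. By Lemma 2, all values then lie in $[0,\varepsilon]$. Lemma 1(b) rules out leaks, so perfect teachers give $J(\pi)=1$.

On $[0,\varepsilon]$ the function $\Phi$ is $\varepsilon$-Lipschitz. Lemma 3 and (3) therefore give, for any teacher,
$$
D\le\mathbb E_q\Phi(V(sa))-\Phi(V(s))+\varepsilon(h+D).
$$
Summing along a teacher rollout yields $(1-\varepsilon)\mathrm{KL}(\pi_T\|\pi)\le\varepsilon hH\le\varepsilon^2$.

**(b)** Fix distinct tokens $a,b,\bot$, and put $h=c_1/m^2\le1$. By Lemma 5(b) and continuity, for each $t$ there are distributions $\nu_t,\nu_t'$ on $\{a,b\}$ such that the charge of $\nu_t$ exceeds that of $\nu_t'$ by exactly $h$. Use them in the trap teacher of Lemma 4. After a shift at each step, the charges are $h$ and $0$, so (11) applies.

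For $u\le1+\sqrt h$, we have $\psi(u)\ge u-h/2$. Thus the increasing sequence $u_j$ gains at least $h/2$ per step until it reaches $1+\sqrt h\le2$. It follows that $u_j\ge1+\sqrt h$ for all $j\ge4/h$.

If $H\ge10/h$, at least $H/2$ indices in (11) have this property. Hence
$$
J(\pi)\le(1+\sqrt h)^{-H/2}\le2^{-H\sqrt h/2}.
$$
Substituting $h=c_1/m^2$ and enlarging $C$ completes the proof. ∎

## D Technical Lemmas

**Lemma 1 (One-step optimality).** *Let $q$ be a distribution and $c\in\mathbb R^{\mathcal A}$. For a distribution $p$, put $\bar c=\langle p,c\rangle$ and $\rho(a)=1+c(a)-\bar c$. Then $p$ minimizes $\mathrm{KL}(q\|p)+\langle p,c\rangle$ if and only if $\rho\ge0$ and $q(a)=p(a)\rho(a)$ for all $a$. For a minimizer, with $D=\mathrm{KL}(q\|p)$:*

*(a) $\mathbb E_qc-\bar c=D+\mathbb E_q\,g(\log\rho)\ge D+D^2/2$.*

*(b) If $p(a)>0=q(a)$ for some $a$, then $\bar c=1+\min c$ and $\max c-\min c>1$.*

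*Proof.* The problem is convex, and a minimizer is positive on the support of $q$. The optimality conditions are $c(a)-q(a)/p(a)+\xi\ge0$ for some $\xi$, with equality when $p(a)>0$. Here the quotient is read as zero when $q(a)=0$. Multiplying by $p(a)$ and summing gives $\xi=1-\bar c$, which proves the characterization.

For (a), average $\rho-1=\log\rho+g(\log\rho)$ under $q$. We have $\mathbb E_q\log\rho=D$, and Jensen's inequality gives $\mathbb E_qg(\log\rho)\ge g(D)\ge D^2/2$.

For (b), we have $\rho(a)=0=\min\rho$. Since $\mathbb E_p\rho=1$ and $p(a)>0$, we also have $\max\rho>1$. ∎

**Lemma 2 (Range of values).** *If $\omega\in[0,h]$, every equilibrium satisfies $0\le V(s)\le hn$ at states with $n$ tokens remaining.*

*Proof.* Nonnegativity follows from (3). If $0<\kappa_t\le1$, Lemma 1(a) gives $\mathbb E_qV(sa)-\mathbb E_pV(sa)\ge D/\kappa_t\ge D$. If $\kappa_t=0$, then $p=q$. In either case $V(s)\le h+\mathbb E_qV(sa)$, and the bound follows by induction. ∎

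**Lemma 3 (A potential for the KL divergence).** *Let $\Phi(u)=\int_0^u\min(x,1)\,dx$. In Lemma 1, if $c\ge0$, every minimizer satisfies $D\le\mathbb E_q\Phi(c)-\Phi(\bar c)$.*

*Proof.* If $\bar c\ge1$, then $\Phi'(\bar c)=1$, and the claim follows from convexity and Lemma 1(a).

If $\bar c<1$, Lemma 1(b) shows that $p$ is supported where $q$ is, so $\mathbb E_q[1/\rho]=1$. For $w\ge0$, put $r=1+w-\bar c$ and
$$
f(w)=\Phi(w)-\Phi(\bar c)+(1-\bar c)(1-1/r)-\log r.
$$
Then $f(\bar c)=0$ and $f'(w)=\min(w,1)-w/r^2$. For $w<\bar c$ we have $r<1$, so $f'\le0$. For $w>\bar c$ we have $r>\max(w,1)$, so $f'\ge0$. Hence $f\ge0$. Averaging $f(c(a))$ under $q$ proves the claim. ∎

**Lemma 4 (The trap teacher).** *Call a prefix clean if it does not contain $\bot$. At step $t$, let the teacher use $\nu_t$ at clean prefixes, where $\nu_t(\bot)=0$. Elsewhere let it use $\nu_t'$, which is the point mass on $\bot$ unless stated otherwise. Reward exactly the clean responses, so that the teacher is perfect. Suppose that the charge is $\omega_t\ge0$ at clean prefixes and zero elsewhere.*

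*In every equilibrium, the clean states at step $t$ have a common value $V_t$, and the student stays clean at that step with probability $x_t$, where $V_{H+1}=0$ and*
$$
x_t=\frac1{\max(1,\kappa_tV_{t+1})},\qquad V_t=\omega_t-\log x_t+x_tV_{t+1},\qquad J(\pi)=\prod_{t=1}^Hx_t.
$$

*Proof.* By backward induction, the student copies the teacher after $\bot$, and the value there is zero. At a clean state, let $x$ be the student's mass outside $\bot$. Then $\mathrm{KL}(\nu_t\|p)\ge-\log x$, with equality exactly when $p=x\nu_t$ outside $\bot$. So (4) reduces to minimizing $-\log x+\kappa_txV_{t+1}$ over $0<x\le1$. Its unique minimizer is $x_t$. ∎

**Lemma 5 (Polynomial approximation of entropy).** *There are universal constants $C_0$ and $c_1\in(0,1]$ such that, for every $m\ge1$:*

*(a) some polynomial $B$ of degree at most $m$ satisfies $|\mathrm{Ent}-B|\le C_0d/m^2$ on the simplex;*

*(b) for every polynomial $B$ of degree at most $m$, the maximum and minimum of $\mathrm{Ent}-B$ on any edge of the simplex differ by at least $c_1/m^2$.*

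*Proof.* We use the following classical estimate (Timan, 1963, §7.5.4; see also Wu and Yang, 2016). There are constants $0<c_0<C_0$ such that, for all $m\ge1$,
$$
\frac{c_0}{m^2}\le\min_{\deg P\le m}\ \max_{0\le x\le1}|x\log x-P(x)|\le\frac{C_0}{m^2}.
$$
For (a), take $B(q)=-\sum_aP(q(a))$ with the optimal $P$.

For (b), parametrize the edge by $(x,1-x)$ and let $\sigma$ be the difference in question. For any $M\ge m$, the degree-$M$ Taylor polynomial of $(1-x)\log(1-x)$ has error at most $2^{-M}$ on $[0,\frac12]$. So $x\log x$ is within $\sigma+2^{-M}$ of a polynomial of degree at most $M$ on that interval. Rescaling to $[0,1]$ gives
$$
2(\sigma+2^{-M})\ge c_0/M^2.
$$
Choose an integer $M_0\ge1$ such that $2^{-M}\le c_0/(4M^2)$ for all $M\ge M_0$. Taking $M=M_0m$ yields $\sigma\ge c_0/(4M_0^2m^2)$. ∎
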